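\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{indentfirst}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\pl}{\underline{p}}
\newcommand{\ph}{\overline{p}}
\newcommand{\proofof}[1]{\bigskip\noindent\textbf{Proof of #1:}}
\newcommand{\QED}{\textit{Q.E.D.}}

\begin{document}

\title{Optimal Screening and Sharp Inheritance Thresholds for Conditional Cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{HW} study a short-sighted utilitarian institution that screens agents before they play a sequential prisoner's dilemma. They prove that conditional cooperators take over the population if both their psychological benefit from cooperation and the probability of inheriting membership are large. We show that the first condition is unnecessary once the institution may run several zones with anonymous matching and admit agents by lottery. For every benefit that makes an agent reciprocate, we find the exact inheritance probability above which some welfare-maximizing policy lets the conditional cooperators dominate from every initial state. This threshold is below one when fees are nonnegative and rebated evenly. It is zero when fee revenue may be paid to heirs without a cap, and in that case the conclusion survives rare mutation approximately. For nonnegative fees, we also determine the largest long-run share of conditional cooperators that any such institution can secure, whatever its objective.
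\end{abstract}

\newpage

\section{Introduction}

Many people are willing to cooperate provided that their partners do the same \citep{FGF}. Such people forgo the gain from exploiting those who trust them, so their persistence calls for an explanation.

The indirect evolutionary approach of \citet{GY} poses the question in a precise way: agents act on their preferences, and preferences spread according to the material payoffs they bring \citep[see][for a review]{AW}. With random matching and hidden preferences, the answer is discouraging. A materialist can copy the behavior of any other type and therefore earns at least as much \citep{GK,OV,DEY}.

\citet{HW} show how an institution can get around this obstacle. It sells access to a special zone at a price that only conditional cooperators are willing to pay, and a member's child inherits the membership with probability $p$. In each generation the institution chooses between this complete segregation and no intervention, so as to maximize current total utility. Their main result (Proposition 2 of their paper) is that conditional cooperators dominate from every initial state if $p$ and the psychological benefit $\alpha$ of mutual cooperation are both large, and that non-cooperators dominate if $p$ is small. As long as the institution has only these two options, neither condition can be dropped. For some games and moderate $\alpha$, it abandons screening whenever conditional cooperators become common, and they fail to dominate even at $p=1$.

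In this paper we keep the game, the unobservability of types and the institution's objective, and we let the institution optimize over a class of schemes that contains both options. It may open any finite number of zones, within which matching is random and anonymous, and it may sell lotteries over the zones. It cannot observe types or actions, compel anyone to pay, or run a deficit. We obtain three results.

First, the condition on $\alpha$ disappears, and the condition on $p$ becomes exact (Proposition \ref{prop:main}). Write $T>R>P>S$ for the payoffs of the dilemma, and let $\alpha>T-R$, which is what makes an agent a conditional cooperator. If fees are nonnegative and rebated evenly, as in \citet{HW}, then a welfare-maximizing policy under which conditional cooperators dominate from every initial state exists if and only if
\[
p>\frac{T-R}{T+R-2P}\quad\text{or}\quad p>\frac{T-R}{T-P},
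\]
according to whether or not complete segregation maximizes welfare. If fee revenue may be paid to heirs without a cap, the condition is just $p>0$. In both cases the policy can give every agent a strict incentive to select the intended contract.

Second, we consider an institution with an arbitrary objective and nonnegative fees (Proposition \ref{prop:share}). Below the first of the two thresholds, it cannot make conditional cooperators dominate. We find the largest long-run share that it can secure for them. For every $p>0$ this share exceeds every steady-state share without an institution.

Third, we allow types to mutate at a small rate $\varepsilon$ (Proposition \ref{prop:mutation}). When complete segregation is strictly best for welfare and fees are nonnegative, every welfare-maximizing policy drives the share of conditional cooperators down to $O(\varepsilon)$, even at $p=1$. Paying the revenue to heirs raises the share to $1-O(\varepsilon)$ for every $p>0$ and every $\alpha>T-R$.

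Sorting cooperative agents by a price is an established idea. It appears in \citet{Iannaccone}, in the experiment of \citet{BK} and in the labor market model of \citet{KS}. \citet{BC} show in a static public good model that mixing types can be better for welfare than sorting them, and \citet{Salahshour} studies the evolution of strategies when agents choose between a free and a costly institution. In recent work on preference evolution, \citet{WW} study decentralized partner choice, and \citet{AoWu} show that a commitment device can erode the conditionally cooperative preferences of its users. Our concern is instead the design of inheritable membership. We take that device, and the practice of pricing entry at a non-cooperator's willingness to pay, from \citet{HW}. Our welfare calculation is a concavification argument in the manner of \citet{AM} and \citet{KG}, applied to the segmentation of a population as in \citet{BBM}. Our upper bounds quantify the imitation argument recalled above.

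Section \ref{sec:model} describes the model. Section \ref{sec:analysis} recalls the two-option benchmark and then presents the three results. Section \ref{sec:conclusion} discusses their scope. The Appendix contains the proofs.

\section{The Model}\label{sec:model}

\subsection{Basic Setup}

The population and the game are those of \citet{HW}. There is a mass $x>0$ of conditional cooperators (type $\theta$) and a mass $y>0$ of non-cooperators (type $\tau$). Types are private, and the share $q=x/(x+y)$ is commonly known. Two matched agents play a sequential prisoner's dilemma, with a fair coin deciding who moves first. The material payoffs are
\[
T=\pi(D,C)>R=\pi(C,C)>P=\pi(D,D)>S=\pi(C,D).
\]
We write
\[
r=R-P,\qquad g=T-R,\qquad \ell=P-S.
\]
Because payoffs will serve as reproduction rates, we assume $S>0$ and $P>g/2$. Both inequalities hold after a large enough constant is added to all payoffs, which leaves $r$, $g$ and $\ell$ unchanged.

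A $\tau$-type agent maximizes her material payoff, including transfers. A $\theta$-type agent receives, in addition, the utility $\alpha>g$ when both players cooperate. As second movers, therefore, $\tau$-type agents defect and $\theta$-type agents copy the first move. Suppose a first mover faces a $\theta$-type agent with probability $s$. Breaking ties in favor of $C$, as \citet{HW} do, she cooperates if and only if $s$ is at least the threshold for her type:
\[
\Delta_\theta=\frac{\ell}{r+\ell+\alpha},\qquad \Delta_\tau=\frac{\ell}{r+\ell}.
\]

\subsection{Screening Schemes}

Each agent is either an \emph{heir} or a \emph{newcomer}, and the institution observes which. A \emph{scheme} consists of finitely many zones, a finite menu of contracts, and the agents' choices from the menu. A contract specifies a fee $\phi$, a lottery $L$ over the zones, and whether the buyer becomes a \emph{member}. It is either open to everyone or reserved for heirs. One zone is called the \emph{commons}, and the menu always contains an open \emph{default} contract, which is free, leads to the commons and confers no membership.

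After the lotteries are drawn, agents are matched uniformly at random within each zone. They know the share $s$ of $\theta$-type agents in their zone, but they do not see a partner's type, contract or ancestry. An empty zone is treated as having $s=0$. Net fee revenue is returned as an equal rebate $b$ to every agent.

A parameter $\sigma\in[0,\infty]$ caps what a contract may pay to its holder. The case $\sigma=0$ is the financing rule of \citet{HW}: fees are nonnegative and all revenue is shared evenly. We use the convention $0\cdot\infty=0$.

\begin{definition}
A scheme is \textbf{admissible} if (i) each agent chooses a utility-maximizing contract among those available to her, given the composition of the zones; (ii) all fees are at least $-\sigma$, and $b\ge0$; and (iii) each agent's expected material payoff is positive. An admissible scheme is \textbf{strict} if each agent has a unique best contract. It is \textbf{optimal} if it maximizes the total utility $W$ of the current generation among admissible schemes.
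\end{definition}

\subsection{Evolution}

Time runs over $t=0,1,2,\dots$. An agent's expected number of children equals her material payoff. Until Section \ref{sec:mutation}, children have their parent's type. Thus, with $F_\theta$ and $F_\tau$ denoting the average material payoffs at date $t$,
\[
x_{t+1}=x_tF_\theta,\qquad y_{t+1}=y_tF_\tau .
\]
A member's child is an heir with probability $p\in[0,1]$. All other agents, including the whole initial generation, are newcomers. Hence the fraction $h$ of $\theta$-type agents who are heirs never exceeds $p$.

Transfers sum to zero, so the population average $\bar F=q_tF_\theta+(1-q_t)F_\tau$ equals the average payoff in the game and lies in $(0,T]$. The share of conditional cooperators satisfies
\begin{equation}\label{eq:dyn}
q_{t+1}-q_t=q_t(1-q_t)\,\frac{F_\theta-F_\tau}{\bar F}.
\end{equation}

\begin{definition}
A \textbf{policy} selects an admissible scheme at each date, possibly depending on the history. It is strict (optimal) if all the schemes it uses are strict (optimal). Type $\theta$ \textbf{dominates} if $q_t\to1$, and type $\tau$ dominates if $q_t\to0$.
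\end{definition}

\section{Analysis}\label{sec:analysis}

\subsection{Complete Segregation}\label{sec:benchmark}

The institution of \citet{HW} chooses between two schemes. One offers only the default contract. The other, which we call the \emph{segregation scheme}, sells membership of a special zone at the fee $\delta=r+g/2$ and admits heirs for free. Exactly the $\theta$-type agents join, and
\begin{equation}\label{eq:seg}
F_\theta-F_\tau=hr-(1-h)g/2 .
\end{equation}
Their analysis turns on two numbers,
\[
\Delta_p=\frac{g}{g+2r}=\frac{T-R}{T+R-2P},\qquad
\Delta_W=\frac{r+g-\ell}{\alpha}=\frac{T+S-2P}{\alpha}.
\]
They prove that type $\tau$ dominates if $p<\Delta_p$, and that type $\theta$ dominates from every initial state if $p>\Delta_p$ and $\Delta_W\le\Delta_\tau$. The last inequality is their requirement that $\alpha$ be large. When $\Delta_\tau\le q<\Delta_W$, their institution prefers not to intervene, and then $F_\theta-F_\tau=-g/2$. In particular, if $\Delta_W\ge1$, type $\theta$ does not dominate for any $p$ or any initial state.

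\subsection{Optimal Screening}\label{sec:optimal}

We measure payoffs in the game as gains over $P$. In a zone with share $s$, let $m(s)$ and $n(s)$ be the expected material gains of types $\theta$ and $\tau$, and let $u(s)$ be the expected utility gain of type $\theta$. Define
\[
\gamma(s)=n(s)-m(s),\qquad \omega(s)=u(s)-n(s).
\]
Here $\gamma$ is the material cost of being a conditional cooperator in the zone, and $\omega$ is how much more she would pay to be there than a non-cooperator would. For a lottery $L$, we write $m(L)$, $n(L)$ and so on for the expectations.

\begin{lemma}\label{lem:payoffs}
\begin{itemize}
\item[(1)] For all $s$, $n(s)\ge0$, $m(s)\le m(1)=r$ and $u(s)\le u(1)=r+\alpha$. Also, $n(0)=0$ and $m(\Delta_\tau)=r/2$.
\item[(2)] $\gamma(s)=0$ for $s<\Delta_\theta$, $sg/2\le\gamma(s)<P$ for $s\ge\Delta_\theta$, and $\gamma(s)=g/2$ for $s\ge\Delta_\tau$.
\item[(3)] $\omega$ is nondecreasing, and $0=\omega(0)<\omega(\Delta_\tau)<\omega(1)=\alpha-g/2$.
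\end{itemize}
\end{lemma}

We first ask how the institution would like to divide the population. Let
\[
e(q)=\begin{cases}
1 & \text{if }\Delta_W\le\Delta_\tau,\\[2pt]
\max\Big\{0,\,1-\dfrac{\ell(1-q)}{rq}\Big\} & \text{if }\Delta_W>\Delta_\tau .
\end{cases}
\]
The \emph{target partition} places the fraction $e(q)$ of the $\theta$-type agents in a \emph{pure zone}, where $s=1$. The other $\theta$-type agents share a \emph{mixed zone} with a mass $y^*=(1-e(q))xr/\ell$ of $\tau$-type agents, so that $s=\Delta_\tau$ there. The remaining $\tau$-type agents stay in the commons, where $s=0$. Note that $y^*=0$ if $\Delta_W\le\Delta_\tau$, and $y^*=\min\{y,xr/\ell\}$ otherwise.

Let $L_\theta$ and $L_\tau$ be the distributions of the two types over these zones. The \emph{basic scheme} offers two open contracts besides the default. Type $\theta$ buys a membership with lottery $L_\theta$ and fee $n(L_\theta)$. Type $\tau$ buys a \emph{guest pass}, which has lottery $L_\tau$ and fee $n(L_\tau)$ and confers no membership.

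\begin{lemma}\label{lem:welfare}
The basic scheme is admissible, and every admissible scheme that induces the target partition is optimal. In every optimal scheme, all $\theta$-type agents are in zones with $s\ge\Delta_\tau$. If $\Delta_W\ne\Delta_\tau$, every optimal scheme gives each type the same distribution of $s$ as the target partition. The total material gain under the target partition is
\begin{equation}\label{eq:M}
M=xr+\tfrac12y^*(r+g-\ell)\ \ge\ xr .
\end{equation}
\end{lemma}

Lemma \ref{lem:welfare} explains why the two-option institution may stop screening. When $\Delta_W>\Delta_\tau$, it is socially valuable to have non-cooperators trust each other, and they do so only in the company of enough conditional cooperators. But a share of $\Delta_\tau$ is enough, and any further conditional cooperators are better placed in a pure zone. Moreover, entry to the mixed zone can be sold, so the non-cooperators need not keep the gains that it creates.

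The next two lemmas concern the reproductive advantage that an optimal scheme can give to type $\theta$. Define the nondecreasing function
\begin{equation}\label{eq:A}
A(q)=\frac r2\big(p+\min\{p,e(q)\}\big)+p\sigma-(1-p)\frac g2,\qquad q\in(0,1].
\end{equation}

\begin{lemma}\label{lem:upper}
In an admissible scheme, let $L_H$ and $L_N$ be the distributions over zones of the $\theta$-type heirs and the $\theta$-type newcomers. Then
\begin{equation}\label{eq:imitation}
F_\theta-F_\tau\le h\big(m(L_H)+\sigma\big)-(1-h)\gamma(L_N).
\end{equation}
If all $\theta$-type agents are in zones with $s\ge\Delta_\tau$, then $F_\theta-F_\tau\le A(1)$. If the scheme is optimal, then $F_\theta-F_\tau\le A(q)$.
\end{lemma}

\begin{lemma}\label{lem:lower}
Suppose that at date $t$ no $\tau$-type agent is an heir and $h\in\{0,p\}$. If $\Delta_W>\Delta_\tau$, suppose also that $q_t\ne\Delta_\tau$. Then there is a strict optimal scheme such that
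\begin{itemize}
\item[(1)] the members are exactly the $\theta$-type agents;
\item[(2)] if $h=p$ and $A(q_t)>0$, then $F_\theta-F_\tau\ge\frac12\min\{A(q_t),r\}$;
\item[(3)] if $\Delta_W>\Delta_\tau$, then $q_{t+1}\ne\Delta_\tau$.
\end{itemize}
\end{lemma}

The scheme of Lemma \ref{lem:lower} separates the types by contract, even when it does not separate them by zone. A membership carries better odds of admission than a guest pass, and only conditional cooperators find the better odds worth the price. The privileges of heirs therefore reach only conditional cooperators. These privileges are a fee waiver, priority for the pure zone and, if $\sigma>0$, a dividend.

We can now state the main result. Let
\[
\pl=\frac{g}{g+2r+2\sigma},\qquad
\ph=\begin{cases}
\pl & \text{if }\Delta_W\le\Delta_\tau,\\[2pt]
\dfrac{g}{g+r+2\sigma} & \text{if }\Delta_W>\Delta_\tau,
\end{cases}
\]
with $\pl=\ph=0$ when $\sigma=\infty$.

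\begin{proposition}\label{prop:main}
Let $\alpha>g$ and $\sigma\in[0,\infty]$ be arbitrary, and suppose there is no mutation.
\begin{itemize}
\item[(1)] If $p>\ph$, there is a strict optimal policy under which type $\theta$ dominates from every initial state. If $p\le\ph$ and $q_0\le\Delta_\tau$, type $\theta$ dominates under no optimal policy.
\item[(2)] If $p<\pl$ or $p=0$, type $\tau$ dominates from every initial state under every optimal policy. The same holds under every policy that keeps all $\theta$-type agents in zones with $s\ge\Delta_\tau$.
\item[(3)] If $\pl<p<\ph$, let
\[
\Delta_c=\frac{\ell}{r+\ell-g(1-p/\ph)}\in(\Delta_\tau,1).
\]
Under every optimal policy, type $\tau$ dominates if $q_t<\Delta_c$ at some date. There is a strict optimal policy under which type $\theta$ dominates whenever $q_1>\Delta_c$.
\end{itemize}
\end{proposition}

Part (3) refers to $q_1$ because the initial generation has no heirs.

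To compare Proposition \ref{prop:main} with the benchmark, take $\sigma=0$, so that $\pl=\Delta_p$. The two-option institution always keeps $\theta$-type agents in zones with $s\ge\Delta_\tau$, so part (2) contains the negative result of \citet{HW}. When $\Delta_W\le\Delta_\tau$, part (1) recovers their threshold and shows that no optimal policy improves on it. When $\Delta_W>\Delta_\tau$, where their global result does not apply, part (1) gives the exact threshold $(T-R)/(T-P)$. This number is less than one and does not depend on $\alpha$.

For example, let $(S,P,R,T)=(1,2,6,7)$. The condition $\Delta_W\le\Delta_\tau$ then requires $\alpha\ge20$. At $\alpha=2$ we have $\Delta_W=2$, so the two-option institution never makes type $\theta$ dominate. An optimal policy with nonnegative fees does so from every initial state as soon as $p>1/5$.

The proposition also shows that the use of the revenue, which is irrelevant to current welfare, matters for evolution. With an even rebate, an heir's advantage is limited to the value of free entry, so heirs must be numerous. With $\sigma=\infty$, rare heirs receive correspondingly large dividends, and any $p>0$ suffices. By part (2), $p=0$ never does.

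\subsection{Screening under Other Objectives}\label{sec:other}

An institution that cares about future generations may accept a loss of current welfare. We now ask what an arbitrary policy can achieve when $\sigma=0$.

By (\ref{eq:imitation}), the institution should make $\gamma(L_N)$ small. It can do so by placing $\theta$-type newcomers in zones where they are seldom trusted. This requires non-cooperators, who are in limited supply: a zone with share $s$ contains $(1-s)/s$ of them per conditional cooperator. For $k\ge0$, define
\[
\Gamma(k)=\inf\Big\{\gamma(L):\ L\text{ is a finite lottery over }s\in(0,1],\ \ \mathbb E_L\frac{1-s}{s}\le k\Big\},
\]
and let $\bar k=(1-\Delta_\theta)/\Delta_\theta=(r+\alpha)/\ell$.

\begin{lemma}\label{lem:Gamma}
$\Gamma$ is continuous. It decreases strictly from $g/2$ to $0$ on $[0,\bar k]$ and is zero beyond $\bar k$. On $[0,\bar k]$ we have $\Gamma(k)\le\frac g2(1-k/\bar k)$, with equality if $\alpha\le\ell$.
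\end{lemma}

For $0<p\le\Delta_p$ we have $0<pr/(1-p)\le g/2$. Hence there is a unique $k_p$ with $\Gamma(k_p)=pr/(1-p)$, and we set
\[
q^*(p)=\frac{1}{1+(1-p)k_p}.
\]

\begin{proposition}\label{prop:share}
Suppose $\sigma=0$ and there is no mutation, and fix any initial state.
\begin{itemize}
\item[(1)] If $0<p\le\Delta_p$, then $\liminf_t q_t\le q^*(p)$ under every policy, and $q_t\to q^*(p)$ under some policy.
\item[(2)] $q^*$ is continuous and strictly increasing, tends to $\Delta_\theta$ as $p\to0$, and equals $1$ at $p=\Delta_p$. Moreover,
\[
q^*(p)\ge\frac{\Delta_\theta}{\Delta_\theta+(1-\Delta_\theta)(1-p/\Delta_p)},
\]
with equality if $\alpha\le\ell$.
\item[(3)] Type $\theta$ dominates under some policy if and only if $p\ge\Delta_p$.
\end{itemize}
\end{proposition}

Thus $\Delta_p$, which \citet{HW} derive for one scheme, is the barrier to domination for all policies with nonnegative fees. Extinction below $\Delta_p$, in contrast, can be avoided. Without an institution, the steady-state shares lie below $\Delta_\theta$ \citep[Proposition 1]{HW}. Any positive probability of inheritance supports a share above that level.

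\subsection{Mutation}\label{sec:mutation}

A sign of cooperativeness invites mutants who carry the sign and defect \citep{Robson}. Inherited membership is exposed to the same danger. Suppose that each child has the type opposite to her parent's with probability $\varepsilon\in[0,1/2)$, independently of whether she is an heir. Equation (\ref{eq:dyn}) is then replaced by
\begin{equation}\label{eq:mut}
q_{t+1}=\varepsilon+(1-2\varepsilon)\Big(q_t+q_t(1-q_t)\frac{F_\theta-F_\tau}{\bar F}\Big).
\end{equation}

For $\sigma=\infty$ and $p>0$, we define the \emph{dividend policy} as follows. It uses the basic scheme at date $0$. At later dates it offers the contracts of the basic scheme and divides the entire revenue equally among the heirs, whichever of the two contracts they buy. Formally, heirs are offered reserved copies of both contracts, with the fees lowered by the same amount.

\begin{proposition}\label{prop:mutation}
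Fix any initial state.
\begin{itemize}
\item[(1)] Suppose $\varepsilon>0$, $\sigma=0$ and $\Delta_W<\Delta_\tau$. For every $p\in[0,1]$ and every optimal policy,
\[
\limsup_{t\to\infty}q_t\le\frac{2R\,\varepsilon}{(1-2\varepsilon)g}.
\]
\item[(2)] Suppose $\sigma=\infty$, $p>0$ and $\varepsilon\delta<r$. For every $\alpha>g$, the dividend policy is optimal and satisfies
\begin{equation}\label{eq:rate}
\frac{y_{t+1}}{x_{t+1}}\le\frac{P}{R-\varepsilon\delta}\,\frac{y_t}{x_t}+\frac{2\varepsilon}{1-\varepsilon}\qquad\text{for }t\ge1 .
\end{equation}
Consequently,
\[
\limsup_{t\to\infty}\frac{y_t}{x_t}\le\frac{2\varepsilon(R-\varepsilon\delta)}{(1-\varepsilon)(r-\varepsilon\delta)}.
\]
If $\Delta_W\ne\Delta_\tau$, no optimal policy yields a higher $q_t$ at any date.
\end{itemize}
\end{proposition}

Part (1) shows that complete segregation with nonnegative fees is fragile. Once some heirs are non-cooperators, they can be kept out of the pure zone only by charging heirs the full fee, and the advantage of inheritance is lost. A dividend does not have this defect, because it leaves the choice between the contracts unaffected. A mutant heir collects it and takes a guest pass, so her children are newcomers.

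At $\varepsilon=0$, inequality (\ref{eq:rate}) says that $x_t/y_t$ grows by a factor of at least $R/P$ per generation. This is the rate that \citet{HW} obtain under stable matching when types are \emph{observable}. The dividend policy achieves it with unobservable types and any $p>0$.

\section{Conclusion}\label{sec:conclusion}

When a short-sighted utilitarian institution can use several zones and admission lotteries, conditional cooperators do not need a large psychological benefit in order to dominate. They do need inheritance. How much they need depends on the use of the fee revenue, and we have computed the amount exactly. If the revenue can be paid to heirs without a cap, any positive probability of inheritance suffices, and rare mutation has only a small effect.

The results have limits. Welfare does not determine the fees, so our positive statements concern suitably chosen policies, whereas the negative ones hold for all policies in the stated class. Like \citet{HW}, we require the intended choices to form an equilibrium, and we do not rule out other equilibria. The thresholds are exact for schemes with random matching and random roles within zones, and an institution that could assign roles might face different ones. Finally, agents do not value the status of their children. If they did, part of the dividend would be reflected in the price of membership, and it would be useful to know how the thresholds respond.

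\newpage

\section*{Appendix: Proofs}

\noindent\textbf{Proof of Lemma \ref{lem:payoffs}:}
Let $f(s)=sr-(1-s)\ell$ be the material gain of a first mover who cooperates. It is increasing, with $f(\Delta_\tau)=0$ and $f(\Delta_\theta)+\alpha\Delta_\theta=0$. If $s<\Delta_\theta$, nobody cooperates and all gains are zero. If $\Delta_\theta\le s<\Delta_\tau$, only $\theta$-type first movers cooperate, so
\[
m=\tfrac12\big(f(s)+sr\big),\qquad n=\tfrac12s(r+g),\qquad u=m+\alpha s .
\]
If $s\ge\Delta_\tau$, all first movers cooperate, so
\[
m=\tfrac12\big(f(s)+r\big),\qquad n=\tfrac12\big(f(s)+r+g\big),\qquad u=m+\tfrac12\alpha(1+s).
\]
Part (1) follows by inspection.

On $[\Delta_\tau,1]$ we have $\gamma=g/2<P$. On $[\Delta_\theta,\Delta_\tau)$ we have $2\gamma=sg-f(s)$, which lies between $sg$ and $sg+(1-s)\ell$. The latter is less than $2P$, because $g<2P$ and $\ell<P$. This proves (2).

On $[\Delta_\theta,\Delta_\tau)$, $2\omega=(f(s)+\alpha s)+s(\alpha-g)$ is positive and increasing, with left limit $\alpha\Delta_\tau+\Delta_\tau(\alpha-g)$ at $\Delta_\tau$. On $[\Delta_\tau,1]$, $2\omega=\alpha s+(\alpha-g)$ is strictly increasing and exceeds that limit. This proves (3). \QED

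\proofof{Lemma \ref{lem:welfare}}
In the basic scheme, every contract gives type $\tau$ a gain of zero net of the fee. Type $\theta$ gains $\omega(L_\theta)$ from a membership, $\omega(L_\tau)$ from a guest pass and zero from the default. Since $L_\theta$ is supported on shares $\{\Delta_\tau,1\}$ and $L_\tau$ on $\{0,\Delta_\tau\}$, we have $\omega(L_\theta)\ge\omega(L_\tau)\ge0$. Fees are nonnegative, and expected material payoffs are at least $P-g/2>0$. So the scheme is admissible, whoever the heirs are.

Now take any scheme, and let zone $j$ have mass $N_j$, share $s_j$ and a mass $y_j=N_j(1-s_j)$ of $\tau$-type agents. Transfers cancel, so
\[
W=(x+y)P+x(r+\alpha)+\sum_jN_jv(s_j),
\]
where $v(s)=su(s)+(1-s)n(s)-s(r+\alpha)$. The formulas in the previous proof give
\[
v(s)=\begin{cases}
-s(r+\alpha) & \text{if }s<\Delta_\theta,\\
-\frac12s(1-s)(r+\ell+2\alpha-g) & \text{if }\Delta_\theta\le s<\Delta_\tau,\\
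\frac\alpha2(1-s)(\Delta_W-s) & \text{if }s\ge\Delta_\tau .
\end{cases}
\]
Thus $v(0)=0$ and $v<0$ on $(0,\Delta_\tau)$. With $J=\{j:s_j\ge\Delta_\tau\}$,
\begin{equation}\label{eq:chain}
\frac2\alpha\sum_jN_jv(s_j)\le\sum_{j\in J}y_j(\Delta_W-s_j)\le(\Delta_W-\Delta_\tau)\sum_{j\in J}y_j\le(\Delta_W-\Delta_\tau)y^* .
\end{equation}
The last step is immediate if $\Delta_W\le\Delta_\tau$, since then $y^*=0$. Otherwise it holds because a zone in $J$ contains at most $r/\ell$ agents of type $\tau$ per agent of type $\theta$, so that $\sum_{j\in J}y_j\le\min\{y,xr/\ell\}=y^*$.

The target partition gives equality throughout (\ref{eq:chain}), and the basic scheme induces it. Hence an admissible scheme is optimal exactly when it gives equality throughout. The first equality excludes occupied zones with $0<s<\Delta_\tau$. The second forces $s_j\in\{\Delta_\tau,1\}$ for $j\in J$. If $\Delta_W\ne\Delta_\tau$, the third forces $\sum_{j\in J}y_j=y^*$, which determines the distribution of both types over the shares $0$, $\Delta_\tau$ and $1$.

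Finally, type $\theta$ gains $r$ in the pure zone and $r/2$ in the mixed zone, where type $\tau$ gains $(r+g)/2$. So $M=xr-\frac12(1-e(q))xr+\frac12y^*(r+g)$, and $(1-e(q))xr=y^*\ell$ gives the equality in (\ref{eq:M}). If $y^*>0$, then $r+g-\ell=\alpha\Delta_W>0$, which gives the inequality. \QED

\proofof{Lemma \ref{lem:upper}}
Let $V$ be the largest value of $n(L)-\phi$ over the open contracts. The default is open, so $V\ge0$. Every $\tau$-type agent, heir or not, earns at least $P+b+V$. A $\theta$-type newcomer with contract $(\phi,L)$ earns
\[
P+b+n(L)-\phi-\gamma(L)\le P+b+V-\gamma(L).
\]
A $\theta$-type heir with contract $(\phi,L)$ earns $P+b+m(L)-\phi\le P+b+V+m(L)+\sigma$. Averaging gives (\ref{eq:imitation}).

If all $\theta$-type agents are in zones with $s\ge\Delta_\tau$, then $\gamma(L_N)=g/2$. Since $m\le r$ and $h\le p$, the right side of (\ref{eq:imitation}) is at most $p(r+\sigma)-(1-p)g/2=A(1)$. By Lemma \ref{lem:welfare} this applies to optimal schemes, and it settles the case $\Delta_W\le\Delta_\tau$, in which $A$ is constant. If $\Delta_W>\Delta_\tau$, an optimal scheme places a mass of at most $\min\{h,e(q)\}x$ of $\theta$-type heirs in zones with $m=r$, and the others in zones with $m=r/2$. Hence $h\,m(L_H)\le\frac r2(h+\min\{h,e(q)\})$. Using $h\le p$ again gives the bound $A(q)$. \QED

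\proofof{Lemma \ref{lem:lower}}
Write $q=q_t$ and $e=e(q)$.

\emph{Lotteries.} Fix $\lambda\in(0,1)$. If $h\in\{0,1\}$, let $e_H=e_N=e$. Otherwise let
\[
e_H=(1-\lambda)\min\Big\{1,\frac eh\Big\}+\lambda e,\qquad
e_N=(1-\lambda)\max\Big\{0,\frac{e-h}{1-h}\Big\}+\lambda e .
\]
In all cases
\[
he_H+(1-h)e_N=e,\qquad \lambda e\le e_N\le e_H,\qquad he_H\ge\min\{h,e\}-\lambda .
\]
Let $L_H$ and $L_N$ lead to the pure zone with probabilities $e_H$ and $e_N$, and to the mixed zone otherwise. Assigning $L_H$ to heirs, $L_N$ to $\theta$-type newcomers and $L_\tau$ to type $\tau$ induces the target partition.

We claim that $\omega(L_N)>\omega(L_\tau)$. If $e>0$, then $e_N>0$, so $\omega(L_N)>\omega(\Delta_\tau)\ge\omega(L_\tau)$. If $e=0$, then $\Delta_W>\Delta_\tau$ and $q\le\Delta_\tau$, so $q<\Delta_\tau$ by hypothesis. In that case $y^*<y$, and $\omega(L_\tau)<\omega(\Delta_\tau)=\omega(L_N)$.

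\emph{Contracts.} Take $\eta>0$ with $2\eta<\omega(L_N)-\omega(L_\tau)$ and $\eta<P-g/2$. If $\Delta_W>\Delta_\tau$, then $n(L_\tau)>0$, and we also require $\eta<n(L_\tau)$ and set $\eta'=\eta$. Otherwise we set $\eta'=0$. Besides the default, the menu contains
\begin{itemize}
\item an open guest pass with lottery $L_\tau$ and fee $n(L_\tau)-\eta'$ (if $\Delta_W\le\Delta_\tau$, this is the default itself);
\item an open membership with lottery $L_N$ and fee $n(L_N)+\eta$;
\item if $h>0$, a membership reserved for heirs, with lottery $L_H$ and fee $-d$.
\end{itemize}
Here $d=\min\{\sigma,K/(hx)\}$, where
\[
K=(1-h)x\big(n(L_N)+\eta\big)+y\big(n(L_\tau)-\eta'\big)\ge0
\]
is the revenue from the open contracts. All fees are at least $-\sigma$, and $b\ge0$.

\emph{Incentives.} A $\tau$-type agent is a newcomer. She gains $\eta'$ from the guest pass, $-\eta$ from the open membership and zero from the default, so the guest pass is her unique best contract. A $\theta$-type newcomer gains $\omega(L_N)-\eta$ from the membership, which is strictly more than her gain $\omega(L_\tau)+\eta'\ge0$ from the guest pass. An heir gains $u(L_H)+d\ge u(L_N)\ge\omega(L_N)$ from the reserved contract, which is strictly more than any open contract gives her. All expected material payoffs are at least $P-g/2-\eta>0$. The scheme is therefore admissible and strict, it is optimal by Lemma \ref{lem:welfare}, and it satisfies (1).

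\emph{Payoffs.} Since $\gamma(L_N)=g/2$,
\[
F_\theta-F_\tau=h\big(m(L_H)+d\big)-(1-h)\Big(\frac g2+\eta\Big)-\eta',
\]
where the first term is absent if $h=0$. For $h>0$, we substitute the two possible values of $d$ and use $M=hx\,m(L_H)+(1-h)x\,m(L_N)+y\,n(L_\tau)$ to get
\begin{equation}\label{eq:adv}
F_\theta-F_\tau=\min\Big\{\frac r2(h+he_H)+h\sigma-(1-h)\Big(\frac g2+\eta\Big)-\eta',\ \ \frac Mx-\frac{\eta'}{q}\Big\}.
\end{equation}
Suppose $h=p$ and $A(q)>0$, which implies $h>0$. The first entry in (\ref{eq:adv}) is at least $A(q)-r\lambda/2-2\eta$, and the second is at least $r-\eta/q$ by (\ref{eq:M}). So, once a small $\lambda$ is fixed, (2) holds for all small $\eta$.

If $\Delta_W>\Delta_\tau$, then $\eta'=\eta$, and $F_\theta-F_\tau$ is strictly decreasing in $\eta$ both for $h=0$ and for $h>0$. The average $\bar F$ does not depend on $\eta$. By (\ref{eq:dyn}), at most one value of $\eta$ gives $q_{t+1}=\Delta_\tau$. Avoiding that value gives (3). \QED

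\proofof{Proposition \ref{prop:main}}
The smaller of $F_\theta$ and $F_\tau$ is at most $\bar F\le T$. So if one type earns at least $c>0$ more than the other at every date from some date on, its relative mass grows by a factor of at least $1+c/T$ per period, and it dominates. We use this fact repeatedly.

We first construct a strict optimal policy. Suppose that $\Delta_W>\Delta_\tau$ and $q_0=\Delta_\tau$. In this exceptional case the policy offers only the default at date $0$. This scheme is admissible and strict. It is optimal because everyone is in a zone with $s=\Delta_\tau$, as in the target partition. It creates no heirs and gives $F_\theta-F_\tau=-g/2$, so $q_1<\Delta_\tau$. At all other dates, and in all other cases, the policy uses the scheme of Lemma \ref{lem:lower}. Conclusions (1) and (3) of that lemma ensure that its hypotheses hold again at the next date, with $h=p$. Thus $h=p$ for all $t\ge t_0$, where $t_0=2$ in the exceptional case and $t_0=1$ otherwise.

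Suppose $A(q_{t_0})>0$. Since $A$ is nondecreasing, induction shows that for all $t\ge t_0$ we have $q_t\ge q_{t_0}$ and $F_\theta-F_\tau\ge\frac12\min\{A(q_{t_0}),r\}$. Hence type $\theta$ dominates under this policy whenever $A(q_{t_0})>0$.

(1) The function $A$ is constant on $(0,\Delta_\tau]$, so its minimum is $A(\Delta_\tau)$. This equals $p(r+\sigma)-(1-p)g/2$ if $\Delta_W\le\Delta_\tau$, and $p(r/2+\sigma)-(1-p)g/2$ otherwise. It is positive exactly when $p>\ph$. In that case the policy above makes type $\theta$ dominate from every initial state. If $p\le\ph$, then $A\le0$ on $(0,\Delta_\tau]$. By Lemma \ref{lem:upper} and (\ref{eq:dyn}), under any optimal policy a path that starts at $q_0\le\Delta_\tau$ never rises.

(2) If $p<\pl$ or $p=0$, then $A(1)<0$. For the policies in question, Lemmas \ref{lem:welfare} and \ref{lem:upper} give $F_\theta-F_\tau\le A(1)$ at every date.

(3) Here $\Delta_W>\Delta_\tau$ and $\sigma<\infty$. With $e_c=\frac gr(1-p/\ph)$, equation (\ref{eq:A}) becomes
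\[
A(q)=\frac r2\big(\min\{p,e(q)\}-e_c\big).
\]
We have $e_c>0$ because $p<\ph$, and $e_c<p$ because $p>\pl$ means $A(1)>0$. Solving $e(q)=e_c$ gives $q=\Delta_c\in(\Delta_\tau,1)$, and $A(q)$ has the sign of $q-\Delta_c$. If $q_t<\Delta_c$ under an optimal policy, then by Lemma \ref{lem:upper} and induction the share keeps falling, and $F_\theta-F_\tau\le A(q_t)<0$ at all later dates. So type $\tau$ dominates. If $q_1>\Delta_c$ under the policy constructed above, the exceptional case did not occur. Then $t_0=1$ and $A(q_{t_0})>0$, so type $\theta$ dominates. \QED

\proofof{Lemma \ref{lem:Gamma}}
$\Gamma$ is nonnegative and nonincreasing, and $\Gamma(0)=\gamma(1)=g/2$. It is convex, because lotteries can be mixed, and hence continuous on $(0,\infty)$.

Let $k\le\bar k<k'$. Put probability $k/k'$ on $s=1/(1+k')<\Delta_\theta$ and the rest on $s=1$. This lottery is feasible and has $\gamma(L)=\frac g2(1-k/k')$. Letting $k'\downarrow\bar k$ gives the stated upper bound, and in particular $\Gamma(\bar k)=0$.

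By Markov's inequality, a lottery that is feasible at $k$ gives probability at most $k\ell/r$ to $\{s<\Delta_\tau\}$ and at most $k/\bar k$ to $\{s<\Delta_\theta\}$. Lemma \ref{lem:payoffs}(2) then yields
\[
\Gamma(k)\ge\frac g2\Big(1-\frac{k\ell}{r}\Big)\qquad\text{and}\qquad\Gamma(k)\ge\frac{g\Delta_\theta}{2}\Big(1-\frac{k}{\bar k}\Big).
\]
The first bound gives continuity at $0$. The second shows that $\Gamma>0$ on $[0,\bar k)$. With convexity and $\Gamma(\bar k)=0$, this makes $\Gamma$ strictly decreasing on $[0,\bar k]$.

Finally let $\alpha\le\ell$. We claim that $\gamma(s)\ge\frac g2\big(1-\frac{1-s}{s\bar k}\big)$ for all $s\in(0,1]$. For $s<\Delta_\theta$ the right side is negative, and for $s\ge\Delta_\tau$ the left side is $g/2$. In between, $1/s>(r+\ell)/\ell\ge\bar k$, so the right side is at most $sg/2\le\gamma(s)$. Taking expectations gives $\Gamma(k)\ge\frac g2(1-k/\bar k)$. \QED

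\proofof{Proposition \ref{prop:share}}
(1) Write $q^*=q^*(p)$ and
\[
B(q)=pr-(1-p)\,\Gamma\Big(\frac{1-q}{(1-p)q}\Big).
\]
By Lemma \ref{lem:Gamma}, $B$ is continuous and nonincreasing, and it has the sign of $q^*-q$.

\emph{Upper bound.} In any admissible scheme, let $x_j^N$ be the mass of $\theta$-type newcomers in zone $j$. If $x_j^N>0$, the zone contains a mass of at least $x_j^N(1-s_j)/s_j$ of $\tau$-type agents. Summing over zones gives
\[
\mathbb E_{L_N}\frac{1-s}{s}\le\frac{y}{(1-h)x}\le\frac{1-q}{(1-p)q}.
\]
Together with (\ref{eq:imitation}), $m\le r$ and $h\le p$, this gives $F_\theta-F_\tau\le B(q)$. If $\liminf q_t>q^*$, there is $q'>q^*$ with $q_t\ge q'$ for all large $t$. Then $F_\theta-F_\tau\le B(q')<0$ for all large $t$, so type $\tau$ dominates, a contradiction.

\emph{Attainment.} Use the segregation scheme at date $0$, and afterwards for as long as $q_t\ge q^*$. This phase is finite. Indeed, $q^*=1$ if $p=\Delta_p$, and if $p<\Delta_p$ then (\ref{eq:seg}) is a negative constant from date $1$ on. When the phase ends, $q=q_t<q^*$, $h=p$, and all heirs are of type $\theta$.

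At such a state, choose a finite lottery $L$ over shares in $(0,1]$ with
\[
\mathbb E_L\frac{1-s}{s}\le\frac{y}{(1-p)x}\qquad\text{and}\qquad pr-(1-p)\gamma(L)\ge\tfrac12B(q).
\]
Distribute the $\theta$-type newcomers over zones according to $L$, and add to each zone the mass of $\tau$-type agents that gives it the prescribed share. The first inequality says that there are enough of them. Put the rest in the commons, and let $L'$ be the resulting distribution of type $\tau$. Offer an open membership with lottery $L$ and fee $n(L)$, and an open guest pass with lottery $L'$ and fee $n(L')$. Reserve for heirs a membership that leads to a separate pure zone at a fee $\phi\in[0,r]$.

Type $\tau$ is indifferent among the open contracts. The likelihood ratio of $L$ to $L'$ in a zone with share $s$ is proportional to $s/(1-s)$, so $L$ first-order stochastically dominates $L'$. By Lemma \ref{lem:payoffs}(3), $\omega(L)\ge\omega(L')\ge0$, and $\theta$-type newcomers are willing to buy the membership. Heirs gain $r+\alpha-\phi\ge\alpha>\omega(L)$ from their contract. Fees are nonnegative, and material payoffs are positive because $\gamma<P$. So the scheme is admissible, its members are exactly the $\theta$-type agents, and
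\[
F_\theta-F_\tau=p(r-\phi)-(1-p)\gamma(L).
\]
This is at least $B(q)/2$ at $\phi=0$ and at most zero at $\phi=r$. By (\ref{eq:dyn}) and continuity, we can choose $\phi$ so that
\[
q_{t+1}=\min\Big\{q_t+\frac{q_t(1-q_t)B(q_t)}{2T},\ \frac{q_t+q^*}{2}\Big\}.
\]
Then $q_t<q_{t+1}<q^*$, and the construction can be repeated. The right side is continuous in $q_t$ and exceeds $q_t$ throughout $(0,q^*)$, so the limit of the sequence is $q^*$.

(2) By Lemma \ref{lem:Gamma}, $k_p$ is continuous and strictly decreasing in $p$, tends to $\bar k$ as $p\to0$, and is zero at $p=\Delta_p$. This gives the first sentence. The same lemma gives $pr/(1-p)\le\frac g2(1-k_p/\bar k)$, that is, $(1-p)k_p\le\bar k(1-p/\Delta_p)$, with equality if $\alpha\le\ell$. This is the displayed bound.

(3) If $p=0$, then (\ref{eq:imitation}) gives $F_\theta\le F_\tau$ at every date. If $0<p\le\Delta_p$, the claim follows from (1) and (2). If $p>\Delta_p$, using the segregation scheme forever makes (\ref{eq:seg}) a positive constant from date $1$ on. \QED

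\proofof{Proposition \ref{prop:mutation}}
Lemma \ref{lem:welfare} and inequality (\ref{eq:imitation}) concern a single generation and make no assumption on who the heirs are, so they remain valid. Call the heirs and the newcomers the two \emph{classes}. At every date $t\ge1$, a fraction of at least $\varepsilon$ of each nonempty class is of type $\tau$, because a child of either type of parent is of type $\tau$ with probability at least $\varepsilon$.

(1) By Lemma \ref{lem:welfare}, an optimal scheme places type $\theta$ in zones with $s=1$ and type $\tau$ in zones with $s=0$. Fees are nonnegative and the default is available, so every $\tau$-type agent earns exactly $P+b$. Each nonempty class contains $\tau$-type agents, also at date $0$. Hence $n(L)-\phi\le0$ for every contract available to that class, and every $\theta$-type agent earns at most $P+b-g/2$. Also $\bar F\le R$. With $c=(1-2\varepsilon)g/(2R)$, equation (\ref{eq:mut}) gives
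\[
q_{t+1}\le q_t+\varepsilon(1-2q_t)-cq_t(1-q_t)\le\Phi(q_t),
\]
where $\Phi(q)=q+(1-q)(\varepsilon-cq)$. The claim is $\limsup q_t\le\varepsilon/c$, so we may assume $\varepsilon/c<1$. Since $g<2R$, we have $c<1-2\varepsilon$, and $\Phi'(q)=1-\varepsilon-c+2cq>0$ on $[0,1]$. Thus $q_t$ is at most the $t$-th iterate of $\Phi$ at $q_0$. These iterates converge to $\varepsilon/c$, because $\Phi$ is increasing, $\Phi(q)>q$ on $[0,\varepsilon/c)$, and $\Phi(q)<q$ on $(\varepsilon/c,1)$.

(2) Lowering both fees by the same nonnegative amount leaves the intended choices optimal. So the dividend policy is admissible, and it is optimal by Lemma \ref{lem:welfare}. Fix $t\ge1$ and write $z=y/x$. Revenue before dividends is
\[
x\,n(L_\theta)+y\,n(L_\tau)=M+xg/2=x\rho,
\]
where the last equality defines $\rho$, and $\rho\ge\delta$ by (\ref{eq:M}). The heirs have positive mass and all have $\theta$-type parents, so type $\tau$ receives exactly the fraction $\varepsilon$ of the revenue. Therefore
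\[
yF_\tau=yP+\varepsilon x\rho,\qquad xF_\theta=x(P-g/2)+(1-\varepsilon)x\rho .
\]
Since $P>g/2$ and $P-g/2+\delta=R$,
\[
\Psi:=\frac{yF_\tau}{xF_\theta}=\frac{zP+\varepsilon\rho}{P-g/2+(1-\varepsilon)\rho}\le\frac{zP}{R-\varepsilon\delta}+\frac{\varepsilon}{1-\varepsilon}.
\]
After mutation,
\begin{equation}\label{eq:z}
\frac{y_{t+1}}{x_{t+1}}=\frac{\varepsilon+(1-\varepsilon)\Psi}{1-\varepsilon+\varepsilon\Psi}\le\Psi+\frac{\varepsilon}{1-\varepsilon},
\end{equation}
which proves (\ref{eq:rate}). The assumption $\varepsilon\delta<r$ means $P<R-\varepsilon\delta$, so iterating (\ref{eq:rate}) gives the bound on the limit superior.

It remains to compare policies when $\Delta_W\ne\Delta_\tau$. By Lemma \ref{lem:welfare}, all optimal schemes at a given $(x,y)$ have the same total material payoff $(x+y)P+M$. At date $0$ they all satisfy $F_\theta-F_\tau\le-g/2$ by (\ref{eq:imitation}), with equality for the basic scheme. So the dividend policy maximizes $q_1$.

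Consider any optimal scheme at a date $t\ge1$. Let a nonempty class $i$ have mass $N^i$, and let $w_i\ge0$ be the largest value of $b+n(L)-\phi$ over the contracts available to it. The $\tau$-type agents of the class earn $P+w_i$, and its $\theta$-type agents earn at most $P+w_i-g/2$. Summing gives $M\le\sum_iN^iw_i-xg/2$, and hence
\[
yF_\tau\ge yP+\varepsilon\sum_iN^iw_i\ge yP+\varepsilon x\rho .
\]
As the total payoff is fixed, the scheme has $yF_\tau/(xF_\theta)\ge\Psi$. The middle expression in (\ref{eq:z}) is increasing in $\Psi$, because $\varepsilon<1/2$. So for a given $z$, the dividend policy minimizes the next value of $z$ among optimal schemes.

The claim now follows by induction on $t$, provided that $\Psi$ is increasing in $z$. Let $\kappa=(r+g-\ell)/2$. By (\ref{eq:M}), $\rho=\delta$ if $\Delta_W<\Delta_\tau$, and $\rho=\delta+\kappa\min\{z,r/\ell\}$ with $\kappa>0$ if $\Delta_W>\Delta_\tau$. Thus $\Psi$ is continuous in $z$, and it is increasing wherever $\rho$ is constant. On the remaining range,
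\[
\Psi=\frac{\varepsilon\delta+(P+\varepsilon\kappa)z}{R-\varepsilon\delta+(1-\varepsilon)\kappa z}.
\]
This is increasing because $(P+\varepsilon\kappa)(R-\varepsilon\delta)>\varepsilon(1-\varepsilon)\kappa\delta$, which follows from $P>0$ and $R>\delta$. \QED

\end{document}
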